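# The Worst-Case Cost of Estimating L¹ Error: Monitoring Convergence of Metropolis Samplers in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu (1995) proposed to judge a Markov sampler by comparing a kernel estimator with the unnormalized target density. We determine what convergence monitoring must cost in high dimensions when the target is accessed through evaluations. The sampler is random walk Metropolis. The targets on $R^d$ have 1-Lipschitz log-gradient, second moment at most $Ad$, and density at least $A^{-d}$ at the origin, where $d$ is large and $A$ lies between a large constant and $d$.

First, a fixed-bandwidth kernel statistic based on $A^{O(d)}$ runs estimates the sampler's $L^1$ error, averaged over a polynomially long window, with no mixing assumption. Second, every valid diagnostic needs $A^{\Omega(d)}$ operations in the worst case, even if it can evaluate the normalized density and obtain exact independent draws. Third, a nearly exponential bound survives when the good targets have nearly Gaussian constants. For $A$ a large constant, $\exp(cd/\log d)$ operations cannot separate targets with Poincaré constant $O(\log d)$ from targets on which the sampler misses almost all of the mass for exponentially long.

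KEY WORDS: Diagnostic; Poincaré inequality; Query complexity; Random lattice.

## 1 INTRODUCTION

A Metropolis sampler comes with more information than its output, since the target density can be evaluated up to a constant. Yu (1995) turned this into a diagnostic by estimating the constant and computing the $L^1$ distance between the resulting density and a kernel estimator. The method needs a $d$-dimensional density estimate and a $d$-dimensional integral. Yu's paper ends by pointing to dimension reduction as a possible way to reach high dimensions. We ask whether any method can get there: does access to the density make it possible to monitor $L^1$ convergence at moderate cost?

Many diagnostics are available. Gelman and Rubin (1992) compare several runs. Brooks, Dellaportas, and Roberts (1997) estimate $L^1$ distances between runs. Gorham and Mackey (2015) use the gradient of the log-density, and Biswas, Jacob, and Vanetti (2019) bound total variation by couplings. The usual objection to all diagnostics is that a narrow mode may go unvisited. But this objection concerns the search for modes, and a few exact draws would reveal any such mode of appreciable mass. Our question is whether diagnosis stays hard after both sampling and normalization have been solved.

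Several impossibility results are known. Bhatnagar, Bogdanov, and Mossel (2011) proved complexity-theoretic hardness for chains specified by arbitrary Boolean circuits. Recent work limits finite checklists of test functions (Smola 2026), output-based diagnostics for independence samplers (Brown 2026), and estimators of the average mixing time (Judd and Esposito 2026). He and Zhang (2025) proved exponential lower bounds for sampling from smooth densities with bounded second moment.

Closest to our argument is the lower bound of Goldreich and Ron (2002) for testing graph expansion. There, a local explorer cannot tell one expander from two until it finds a collision. We use this principle. The difficulty is to realize it with a standard sampler and a smooth density whose constants are nearly those of a Gaussian.

We prove that monitoring random walk Metropolis costs $A^{\Theta(d)}$ operations in the worst case. The targets satisfy the smoothness and moment condition SM$(A)$ of Section 2, with $d$ large and $A$ between a large constant and $d$. A variant of Yu's statistic attains this order in the exponent from unnormalized density values alone. Supplying the normalization constant and exact draws does not change the order.

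For constant $A$, the cost is still at least $\exp(cd/\log d)$ under a strong promise: either the Poincaré constant is $O(\log d)$, or the target has two isolated modes of nearly equal mass. To our knowledge, no superpolynomial lower bound for diagnostics was known under such conditions.

Section 2 states the upper and lower bounds, and Section 3 draws the consequences for monitoring. Section 4 constructs the hard targets. Section 5 discusses limitations. The proofs are in the appendix.

## 2 ESTIMATING THE L¹ ERROR OF A METROPOLIS SAMPLER

The letters $c,C$ denote positive absolute constants that may change from line to line. Let $A\ge2$.

**Assumption SM$(A)$** The target $\pi=e^{-V}$ is a probability density on $R^d$, $\nabla V$ is 1-Lipschitz, $\int|x|^2\pi(x)dx\le Ad$, and $\pi(0)\ge A^{-d}$.

The standard normal density satisfies SM$(3)$. Our sampler starts from $\mathcal N(0,I/2)$, proposes $y\sim\mathcal N(x,I/d)$ at $x$, and accepts with probability $\min\{1,\pi(y)/\pi(x)\}$. Let $\mu_n$ be the density of its $n$th state. The quantity to be monitored is

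$$I_n=\int|\mu_n(x)-\pi(x)|\,dx .$$

The Poincaré constant $\kappa(\pi)$ is the least $\kappa$ such that $\mathrm{Var}_\pi f\le\kappa\int|\nabla f|^2\pi$ for all bounded Lipschitz $f$. It equals 1 for the standard normal. The next lemma is of a known type (see Andrieu, Lee, Power, and Wang 2024).

**Lemma 1** Under SM$(A)$ we have $\pi\le1$ and $\mu_0\le A^{2d}\pi$. If also $\kappa(\pi)\le\kappa$, where $\kappa\ge1$, then
$$I_n\le A^d\exp\{-cn/(\kappa d)\}.$$

Let $g$ be any positive multiple of $\pi$, and let $h$ be the $\mathcal N(0,I/2)$ density. Take $M$ independent runs $X^{(1)},\dots,X^{(M)}$ of the sampler and $M$ independent uniform points $Y_i$ in a ball $O$ centered at the origin. Define

$$\hat\pi_m(x)=\frac1M\sum_i h(x-X_m^{(i)}),\qquad \tilde\pi(x)=\frac{\sum_i g(Y_i)h(x-Y_i)}{\sum_i g(Y_i)},$$

$$\hat I_n=\frac1n\sum_{m=n}^{2n-1}\int|\hat\pi_m-\tilde\pi|,\qquad \bar I_n=\frac1n\sum_{m=n}^{2n-1}I_m .$$

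Since $I_m$ is nonincreasing, $I_{2n}\le\bar I_n\le I_n$. Unlike Yu's statistic, $\hat I_n$ uses independent runs, smooths both densities, and keeps the bandwidth fixed.

**Theorem 2 (Accuracy of the Estimated $L^1$ Error)** Assume SM$(A)$, $0<\epsilon<1$ and $n\ge Cd^2\epsilon^{-2}\log A$. There are choices of $O$ and of $M\le(CA/\epsilon)^{d+2}$, depending only on $d,A,\epsilon$, for which
$$E|\hat I_n-\bar I_n|\le\epsilon .$$
The statistic uses at most $(2n+1)M$ values of $g$.

For the lower bound we allow much more information. A *diagnostic* is a randomized adaptive algorithm with unlimited computing power. It learns about $\pi$ through *operations* of two kinds:

- A *query* at a chosen point returns the normalized density $\pi$ on the whole unit ball about that point.
- A *draw* returns an exact sample from $\pi$, independent of the past.

In particular, a diagnostic can compute derivatives, and can run the sampler at one operation per step.

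**Theorem 3 (Indistinguishability of Mixing and Sticky Samplers)** There are absolute constants $c,A_0,d_0$ with the following property. Let $d\ge d_0$ and $A_0\le A\le B\le d$. Put
$$Q=\exp\Big\{c\,d\,\frac{\log A\,\log B}{\log d}\Big\},$$
and let $K$ be an integer with $2\le K\le Q$. Then there are two probability distributions $\Pi_0,\Pi_1$ on densities satisfying SM$(A)$ such that:

(a) Under $\Pi_0$, every target has $\kappa(\pi)\le B\log d$. Hence $I_n\le2^{-d}$ for $n\ge CBd^2\log d\log A$.

(b) Under $\Pi_1$, every target has sets $D_1,\dots,D_K$, at mutual distance at least $\sqrt d$, with $\sum_i|\pi(D_i)-1/K|\le A^{-d}$. Moreover
$$I_n\ge2(1-1/K)-2^{-d}\quad\text{for all }n\le A^d .$$

(c) For every diagnostic using at most $Q$ operations, the probability of any event concerning its output differs by at most $1/100$ between $\Pi_0$ and $\Pi_1$.

**Remarks:** (i) With $A=B=A_0$, the smoothness and the second moment per coordinate are bounded by absolute constants. The Poincaré constant in (a) is $O(\log d)$, and $Q=\exp(cd/\log d)$.

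(ii) With $B=d^{\epsilon}\ge A$, the bound is $Q=A^{c\epsilon d}$.

(iii) The case $K=2$ is a high-dimensional counterpart of Yu's balanced bimodal example. For $K=\lfloor Q\rfloor$, the sampler sees a vanishing fraction of the mass.

## 3 THE COST OF MONITORING THE CONVERGENCE OF MARKOV SAMPLERS

Yu takes an $L^1$ error above 0.3 as a sign of failure. Call a diagnostic *valid at time $n$* if, for every target satisfying SM$(A)$, it accepts with probability at least $2/3$ when $I_n\le0.1$, and rejects with probability at least $2/3$ when $I_{2n}\ge0.3$.

**Corollary 4** Let $d$ be sufficiently large and $A_0\le A\le d$.

(i) The least number of operations needed by a diagnostic valid at time $n=d^4$ lies between $A^{cd}$ and $A^{Cd}$. The upper bound uses only point values of an unnormalized density.

(ii) Let $Cd^2\log d\le n\le2^d$. Every estimator of $I_n$ using at most $\exp(cd/\log d)$ operations has mean absolute error at least $0.9$ for some target satisfying SM$(A_0)$.

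Since $0\le I_n\le2$, the constant guess 1 already has error at most 1.

The lower bounds cover multiple chains, couplings, tempering, projection pursuit, and two-sample tests against exact draws, whenever these reach the target only through our operations. Within the budget $Q$, any such method that usually approves the sampler under $\Pi_0$ also usually approves it under $\Pi_1$.

## 4 EXAMPLES: TARGET DENSITIES NEAR RANDOM TORI

The hard targets concentrate near a randomly folded flat torus, or near $K$ tori of the same total volume. The two cases look alike locally. We need tori that have a large spectral gap although their closed geodesics are long and hard to find. Random lattices provide them. Khot and Naor (2006) used related properties of flat tori to prove nonembeddability theorems.

We work in $R^d\times R$, with points $(x,t)$. Using dimension $d+1$ affects only constants. "With high probability" means with probability tending to 1 as $d\to\infty$, uniformly in $A,B,K$. Put

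$$\Gamma=A^{1/70},\qquad H=B^{1/70},\qquad k=\Big\lfloor\frac{d\log\Gamma}{20\log d}\Big\rfloor .$$

Then $\Gamma\le H\le(d+1)^{1/70}$, and $\Gamma$ is as large as we wish by the choice of $A_0$. It suffices to prove Theorem 3 with $Q=H^{k/10}$. Choose a prime $p\in[(Hd)^k,2(Hd)^k]$ and set $N=Kp$. We have

$$N\le2(H^2d)^k\le d^{2k},\qquad Q\le d^k\le\Gamma^{d/20},\qquad d/k\le C\log d. \tag{1}$$

**The tori**

For $\Pi_0$, let $a$ be uniform in $Z_N^k$. For $\Pi_1$, let $a=Ka'$ with $a'$ uniform in $Z_p^k$. This is the only difference between the two constructions.

Let $T$ be the quotient of $Z_N\times R^k$ by the identifications
$$(j,u+z)\sim(j+a\cdot z,u),\qquad z\in Z^k .$$
Each component of $T$ is a copy of $R^k/\Lambda$, where $\Lambda=\{z\in Z^k:a\cdot z\equiv0 \bmod N\}$. The $N$ points $(j,0)$ are called *grid points*.

Distances and derivatives on $T$ refer to the metric $|du|/d$. The exception is "sup-distance", which is measured in the coordinates $u$. Different components are at infinite distance. Every point is within $d^{-1/2}$ of a grid point. Let $\lambda$ be the uniform probability on $T$; locally it is $du/N$ in both cases.

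**Lemma 5** With high probability the following hold. The lattice $\Lambda$ has no nonzero vector of sup-norm at most $8d$. The space $T$ has one component in the first case and $K$ in the second. Each component has Poincaré constant at most $CH^4/k$.

**The embedding**

Fix a smooth nonzero $\eta\ge0$ supported in $(-1/2,1/2)$. For real $s$, let $\psi(s)$ be the vector $(\eta((s-z)/d))_{z\in Z}$, normalized to unit length in $\ell^2(Z)$. Put $\Psi(u)=\psi(u_1)\otimes\cdots\otimes\psi(u_k)$. With independent vectors $\xi_j\sim\mathcal N(0,I_d/d)$, $j\in Z_N$, define

$$G(j,u)=\sum_{z\in Z^k}\Psi_z(u)\,\xi_{j+a\cdot z}.$$

This is a smooth map from $T$ to $R^d$. Its value at a point involves only the $\xi_j$ within sup-distance $d/2$.

**Lemma 6** Fix $a$ satisfying Lemma 5. With high probability, for all $w,v\in T$ and all unit vectors $e$,

$$|G(w)|,\ \|DG(w)\|,\ \|D^2G(w)\|\le\Gamma,\qquad |DG(w)e|\ge\Gamma^{-1}, \tag{2}$$

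$$|G(w)-G(v)|\ge\Gamma^{-7}\quad\text{if }\operatorname{dist}(w,v)\ge\rho:=\Gamma^{-5}. \tag{3}$$

**The density**

Set
$$R=\Gamma^{22}\sqrt d,\qquad r=\Gamma R,\qquad S=\Gamma^9R,\qquad F(w)=S\{G(w)-G(0,0)\}.$$
Let $\nu$ be the density of $(F(w),0)+Z$, where $w\sim\lambda$ and $Z$ is an independent standard normal vector in $R^{d+1}$.

The values of $\nu$ depend on distant parts of $F(T)$, and $\log\nu$ need not have a uniformly bounded Hessian. We repair both defects. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Define

$$U(x)=-\log\int_T e^{-|x-F(w)|^2/2}\,\chi(|x-F(w)|/r)\,\lambda(dw)\in[0,\infty],$$

$$U_0(x,t)=\tfrac12\Gamma^{-21}|x|^2+4R^2-R^2\arctan(t/R).$$

Let $b=R^2/200$. Put $\Theta(y)=y$ for $y\le-b$, $\Theta(y)=-(b-y)^2/(4b)$ for $|y|\le b$, and $\Theta(y)=0$ for $b\le y\le\infty$. With $\varphi$ the standard normal density on $R^{d+1}$, set

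$$W=t^2/2+U_0+\Theta(U-U_0),\qquad \pi^\circ=\varphi(0)e^{-W}.$$

Thus $W-t^2/2$ is a smoothed minimum of $U$ and $U_0$. The arctangent term prevents traps where the two meet.

Finally we make the mass exactly 1 by a small change at a random place. Choose $w'\sim\lambda$ independently, and put

$$\beta(x)=\chi\Big(\frac{|x-F(w')|}{2R}\Big),\qquad \tau=\frac{1-\int\pi^\circ}{\int\beta\pi^\circ},\qquad \pi=(1+\tau\beta)\pi^\circ .$$

**Lemma 7** On the events of Lemmas 5 and 6, for large $d$, $\pi$ is a probability density with the following properties.

(i) $\nabla\log\pi$ is $10^4$-Lipschitz, the second moment is at most $C\Gamma^{64}d$, and $\pi(0)\ge(C\Gamma)^{-d}$.

(ii) $\int|\pi-\nu|\le2e^{-R^2/6}$.

(iii) If $T$ is connected, then $\kappa(\pi)\le CH^{68}\log d$.

**Lemma 8** Condition each construction on the events of Lemmas 5 and 6. Uniformly over diagnostics using at most $H^{k/10}$ operations, the two output laws are at total variation distance $o(1)$.

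The distributions $\Pi_0$ and $\Pi_1$ are these conditioned constructions, dilated by the factor 100.

## 5 CONCLUDING REMARKS

Within the class SM$(A)$, the exponential cost of kernel diagnostics is a property of the monitoring problem itself. Dimension reduction cannot remove it, and neither can a perfect estimate of the normalization constant.

The result is a worst-case statement about access through evaluations and draws. It does not restrict arguments that use a formula for the density, or structure such as log-concavity. It concerns $L^1$ error, so a sampler that fails in our sense may still estimate particular expectations well. The constants $A_0$ and $d_0$ are very large, and the theorem gives no numerical guidance in moderate dimensions. We have not determined whether the factor $\log d$ in the Poincaré constant can be removed while keeping a nearly exponential bound.

## APPENDIX: PROOFS

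We use three standard facts.

- If a density on a convex set is proportional to $e^{-\Phi}$ with $\nabla^2\Phi$ positive definite, then $\mathrm{Var}f\le E\,\nabla f\cdot(\nabla^2\Phi)^{-1}\nabla f$ (Brascamp and Lieb 1976). In particular, a 1-strongly convex $\Phi$ gives Poincaré constant at most 1.
- The expected supremum of a centered separable Gaussian process is at most $C\int_0^\infty\sqrt{\log n(\epsilon)}\,d\epsilon$, where $n(\epsilon)$ is its covering number in the $L^2$ metric. If all variances are at most $\sigma^2$, the supremum exceeds its mean by $s$ with probability at most $e^{-s^2/(2\sigma^2)}$ (see Ledoux and Talagrand 1991).
- If $Z\sim\mathcal N(0,\sigma^2I_d/d)$, then bounding the density by its maximum gives
$$\sup_xP(|Z-x|\le\epsilon\sigma)\le(2\epsilon)^d. \tag{4}$$

**Proof of Lemma 1:** We have $V(x+y)\le V(x)+\nabla V(x)\cdot y+|y|^2/2$. Inserting this in $\int e^{-V(x+y)}dy=1$ gives $|\nabla V|^2\le2V$. Hence $\pi\le1$ and $V(x)\le2V(0)+|x|^2$, so that $\mu_0\le A^{2d}\pi$.

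Let $P$ be the transition operator. It is positive semidefinite on $L^2(\pi)$, because $\min\{\pi(x),\pi(y)\}$ and the Gaussian proposal density are both positive semidefinite kernels. For bounded $f$ put
$$\Delta_f(x)=\int(f(y)-f(x))^2P(x,dy),\qquad \mathcal E(f)=\tfrac12\int\Delta_f\,\pi .$$
We construct a bounded Lipschitz function $Jf$ such that

$$\int(f-Jf)^2\pi\le C\mathcal E(f),\qquad \int|\nabla Jf|^2\pi\le Cd\,\mathcal E(f). \tag{5}$$

Let $\sigma=d^{-1/2}$, and let $e(x)$ be the projection of $\sigma\nabla V(x)$ onto the unit ball. This map is $\sigma$-Lipschitz. Put
$$\omega_x(z)=\min\{1,(1-|e(x)|-e(x)\cdot z)_+\}.$$
If $\omega_x(z)>0$ then $\sigma\nabla V(x)\cdot z\le1$, so the proposal $x+\sigma z$ is accepted with probability at least $\exp(-1-\sigma^2|z|^2/2)$. Thus, with $Z\sim\mathcal N(0,I/(1+\sigma^2))$,
$$\Delta_f(x)\ge e^{-3/2}E\big[(f(x+\sigma Z)-f(x))^2;\ \omega_x(Z)>0\big].$$
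Also $E\omega_x(Z)\ge c$, since $\omega_x(z)=1$ when $e(x)\cdot z\le-|e(x)|$. Define
$$Jf(x)=E[\omega_x(Z)f(x+\sigma Z)]\big/E\omega_x(Z).$$
Cauchy–Schwarz gives $(Jf-f)^2\le C\Delta_f$.

Next differentiate the kernel $J(x,y)$ in $x$, in a unit direction $v$, and write $z=(y-x)/\sigma$. The derivative integrates to zero in $y$. Its absolute value is at most the density of $x+\sigma Z$ at $y$, multiplied by
$$C\sigma^{-1}\big(1+|v\cdot z|+|\partial_ve(x)\cdot z|\big)1\{\omega_x(z)>0\}.$$
Cauchy–Schwarz now gives $|\nabla Jf|^2\le Cd\,\Delta_f$ almost everywhere. This proves (5).

By (5), $\mathrm{Var}_\pi f\le C\kappa d\,\mathcal E(f)$. The lemma follows from positivity of $P$ and $\|\mu_0/\pi-1\|_{L^2(\pi)}\le A^d$. □

**Proof of Theorem 2:** We first show that smoothing loses little. The underlying idea, that entropy dissipation forces local equilibrium even without mixing, appears in Liu, Mohanty, Raghavendra, Rajaraman, and Wu (2024).

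Let $f_m=\mu_m/\pi$ and $u_m=\sqrt{f_m}$. These functions are bounded, and $f_{m+1}=Pf_m$. Write $\mathrm{Ent}f=Ef\log f-Ef\log Ef$. For $u\ge0$, Jensen's inequality gives $\mathrm{Ent}(u^2)\ge\mathrm{Var}(u)$. Applying this under each $P(x,\cdot)$, and using $0\le P\le I$, we get
$$\mathrm{Ent}_\pi f_m-\mathrm{Ent}_\pi f_{m+1}\ge\langle u_m,(I-P^2)u_m\rangle_\pi\ge\mathcal E(u_m).$$
Therefore $\sum_m\mathcal E(u_m)\le2d\log A$.

Let $X\sim\pi$, let $Y$ be $X$ plus independent noise with density $h$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. The conditional potential $V(x)+|x-Y|^2$ is 1-strongly convex. By (5),
$$E\,\mathrm{Var}(u_m(X)\mid Y)\le2\int(u_m-Ju_m)^2\pi+2\int|\nabla Ju_m|^2\pi\le Cd\,\mathcal E(u_m).$$
Put $s_m=\int|\mu_m*h-\pi*h|$, which equals $E|E(f_m(X)\mid Y)-1|$. Then
$$0\le I_m-s_m\le E|f_m(X)-f_m(X')|\le2\{E(u_m(X)-u_m(X'))^2\}^{1/2}\le C\sqrt{d\,\mathcal E(u_m)}.$$
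The average of this bound over $n\le m<2n$ is at most $Cd\sqrt{(\log A)/n}$.

Now let $O$ have radius $\sqrt{Ad/\epsilon}$, so that $|O|\le(CA/\epsilon)^{d/2}$. The masses of $\pi$ and $\pi*h$ outside $O$ are at most $\epsilon$ and $2\epsilon$. Let
$$\bar\pi=\frac{|O|}M\sum_i\pi(Y_i)h(\cdot-Y_i).$$
Its mean is $(\pi1_O)*h$. Its integrated variance is at most $|O|/M$, since $\pi\le1$ and $\int h^2\le1$. Hence
$$E\int|\bar\pi-\pi*h|\le5\epsilon+|O|/\sqrt M .$$
Normalizing $\bar\pi$ gives $\tilde\pi$ and at most doubles this error.

Similarly $E\int_O|\hat\pi_m-\mu_m*h|\le\sqrt{|O|/M}$. For any density $f$ we have $\int|f-\pi*h|=2\int(\pi*h-f)_+$, so
$$E\Big|\int|\hat\pi_m-\pi*h|-s_m\Big|\le4\epsilon+2\sqrt{|O|/M}.$$
Take $M=\lceil|O|^2/\epsilon^2\rceil$, combine these bounds, and replace $\epsilon$ by a small constant multiple of itself. □

**Proof of Lemma 5:** In both cases,

$$P(z\in\Lambda)\le1/p\quad\text{if }z\not\equiv0\bmod p. \tag{6}$$

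A nonzero vector of sup-norm at most $8d$ therefore exists with probability at most $(17/H)^k$.

The dual lattice is $Z^k+Za/N$. Modulo $Z^k$, the vector $a/N$ is uniform on $(q^{-1}Z/Z)^k$, with $q=N$ in the first case and $q=p$ in the second. If $j\in Z_q$ has order $l\ge2$, then $ja/N$ is uniform on $(l^{-1}Z/Z)^k$. The number of integer vectors of length at most $s\sqrt k$ is at most
$$e^{k/2}\Big(\sum_{i\in Z}e^{-i^2/(2s^2)}\Big)^k\le(\sqrt e+5s)^k .$$
With $\gamma=N^{-1/k}/80$, it follows that
$$P\{\operatorname{dist}(ja/N,Z^k)\le\gamma\sqrt k\}\le(\sqrt e/l+5\gamma)^k\le(1.9/l)^k+(40\gamma)^k .$$
At most $l$ elements have order $l$. The sum over $j\ne0$ is thus at most $\sum_{l\ge2}l(1.9/l)^k+2^{-k}=o(1)$.

Outside these events $a/N$ has order $q$, so $T$ has $N/q$ components. Also every nonzero dual vector has length at least $\gamma\sqrt k\ge c\sqrt k/(H^2d)$; integer vectors cause no trouble because $\gamma\sqrt k\le1$. Fourier series on a component, in the metric $|du|/d$, give a spectral gap of at least $ck/H^4$. □

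**Proof of Lemma 6:** Inner products among the vectors $d^m\psi^{(m)}(s)$, $m\le3$, are given by Riemann sums. They converge uniformly to the corresponding inner products of translates of $\eta/\|\eta\|_2$ and its derivatives. Hence, for large $d$,
$$\|\psi^{(m)}\|\le Cd^{-m},\qquad\|\psi'\|\ge c/d,\qquad\|\psi(s)-\psi(s')\|\ge c\min\{1,|s-s'|/d\}.$$
For the last bound, use Taylor's formula at short distances, and at other distances the fact that the normalized autocorrelation of $\eta$ is less than 1.

Since $\psi\perp\psi'$, the first partial derivatives of $\Psi$ are mutually orthogonal, and so are the distinct mixed second partial derivatives. For unit $e$ this gives
$$c\le\|D\Psi\,e\|\le C,\qquad\|D^2\Psi[e,e]\|\le C .$$
The crude bound $\|D^3\Psi\|\le Ck^{3/2}$ also holds. By Lemma 5, the indices $j+a\cdot z$ are distinct within any cube of side $8d$. These estimates therefore control the variances of $G$ and its derivatives.

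For $m=0,1,2$ consider the Gaussian process $\sqrt d\,y\cdot D^mG(w)[e,\dots,e]$, indexed by $w\in T$ and unit vectors $e\in R^k$, $y\in R^d$. Its variances are at most $C$. In $L^2$ it is $C$-Lipschitz in $y$ and $d^2$-Lipschitz in $(w,e)$. By (1), its covering number at a scale $\epsilon\le1$ is at most
$$(C/\epsilon)^dN(Cd^2/\epsilon)^{2k}\le(C\Gamma/\epsilon)^{3d}.$$
Its supremum is therefore at most $C\sqrt{d\log\Gamma}$ with high probability. This proves the upper bounds in (2).

Take a $d^{-1/2}$-net of at most $d^k$ unit vectors $e$. By (4), the probability that $|DG(w)e|\le2/\Gamma$ for some grid point $w$ and some $e$ in the net is at most $d^{3k}(C/\Gamma)^d=o(1)$. Passing to general $(w,e)$ costs at most $2\Gamma d^{-1/2}\le1/\Gamma$. This completes (2).

The correlation between corresponding coordinates of $G(w)$ and $G(v)$ is a sum over lifts of $v$, of which at most one contributes. That contribution is a product of nonnegative factors $1-\|\psi(u_i)-\psi(u_i')\|^2/2$. So $G(w)-G(v)$ has law $\mathcal N(0,\sigma^2I/d)$ with $\sigma\ge c\min\{1,\operatorname{dist}(w,v)\}$.

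By (4), except with probability $N^2(C\Gamma^{-2})^d=o(1)$, all grid points at distance at least $\rho/2$ have images at least $2\Gamma^{-7}$ apart. Since $2\Gamma d^{-1/2}\le\Gamma^{-7}$, (3) follows. □

**Proof of Lemma 7:** Write $\delta(x)=\operatorname{dist}(x,F(T))$. Clearly $U\ge\delta^2/2$.

*Step 1: estimates for $U$.* We show that, when $\delta(x)<4R$,

$$U\le\delta^2/2+R^2/10,\qquad\big||\nabla U|-\delta\big|\le R/2,\qquad\|\nabla^2U\|\le2. \tag{7}$$

Let $F(w^*)$ be a nearest point to $x$. Let $\mathcal B$ be the ball of radius $\rho$ about $w^*$, which is a Euclidean ball by Lemma 5. By (3), points outside $\mathcal B$ are mapped at least $\Gamma r$ away from $F(w^*)$, so they do not contribute to $U$ near $x$. Keeping $\mathcal B$ fixed, put
$$U_{\mathcal B}(y)=-\log\int_{\mathcal B}e^{-|y-F(w)|^2/2}\lambda(dw).$$
A ball of radius $1/(S\Gamma)$ in $T$ contains a cube of side $1/d$ in the coordinates $u$. By (1) and (2), for every $v\in T$,

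$$\lambda\{w:|F(w)-F(v)|\le1\}\ge d^{-3k}\ge\Gamma^{-d}. \tag{8}$$

Thus $U_{\mathcal B}(x)\le(\delta+1)^2/2+d\log\Gamma\le9R^2$.

On $\mathcal B$ we have $|x-F|\le2S\Gamma^{-4}$. The second derivative of $\Phi(w)=|x-F(w)|^2/2$ in a unit direction $e$ is therefore at least
$$|DF\,e|^2-2S^2\Gamma^{-3}\ge\tfrac12|DF\,e|^2\ge\tfrac12S^2\Gamma^{-2}.$$
Consider the probability density proportional to $e^{-\Phi}$ on $\mathcal B$. Since $DF(DF^TDF)^{-1}DF^T$ is a projection, the Brascamp–Lieb inequality gives $\mathrm{Cov}(F)\preceq2I$. Hence $\nabla^2U_{\mathcal B}(x)=I-\mathrm{Cov}(F)$ has norm at most 1.

Integration by parts gives $E\,\nabla\Phi\cdot(w-w^*)\le k$, the boundary term having a favorable sign. As $w^*$ minimizes $\Phi$, we get $E|w-w^*|^2\le2k\Gamma^2/S^2$. So $\nabla U_{\mathcal B}(x)=x-EF$ is within $\Gamma^2\sqrt{2k}$ of $x-F(w^*)$.

The difference $e^{-U_{\mathcal B}}-e^{-U}$ comes only from points with $|x-F(w)|\ge r/2$. At $x$, it and its first two derivatives are bounded by $Cr^2e^{-r^2/8}\le e^{-R^2}e^{-U_{\mathcal B}(x)}$. Consequently $U$ and $U_{\mathcal B}$ agree at $x$ up to $o(1)$, together with two derivatives. This proves (7). The same estimate, applied to the integral over all of $T$, shows that

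$$|\pi^\circ/\nu-1|\le2e^{-R^2}\quad\text{wherever }\delta<4R\text{ and }W=t^2/2+U. \tag{9}$$

*Step 2: smoothness and mass.* If $U(x)$ is finite then $|x|\le3S\Gamma$, and hence $U_0+b\le6.1R^2$. Everywhere $U_0-b\ge2.4R^2$. By (7) and $U\ge\delta^2/2$,

$$W=t^2/2+U\ \text{ if }\delta\le2R,\qquad W=t^2/2+U_0\ \text{ if }\delta\ge3.5R. \tag{10}$$

So $W$ is continuously differentiable. Almost everywhere on $\{\delta<4R\}$,
$$\nabla^2W=\nabla^2(t^2/2)+\Theta'\nabla^2U+(1-\Theta')\nabla^2U_0+\Theta''(\nabla U-\nabla U_0)^{\otimes2}.$$
Here $0\le\Theta'\le1$, $\|\nabla^2U_0\|\le1$ and $|\nabla U-\nabla U_0|\le6R$. Also $\Theta''=-100/R^2$ when $|U-U_0|<b$, and $\Theta''=0$ otherwise. Thus $\nabla W$ is 4000-Lipschitz, and

$$\nabla_x^2W\preceq2I,\qquad W_{tt}\le2\quad\text{almost everywhere}. \tag{11}$$

We have $W\ge t^2/2+\min(U,U_0)-b/4$. The mass of $\nu$ on $\{\delta>R\}$ is at most $P(|Z|>R)\le e^{-R^2/3}$. The total mass of $\varphi(0)e^{-t^2/2-U_0}$ is at most $\Gamma^{11d}e^{-2R^2}$. With (9) and (10), these bounds give $\int|\pi^\circ-\nu|\le e^{-R^2/6}$. Inserting the weight $|x|^2+t^2$ in the same bounds shows that $\pi^\circ$ has second moment at most $CS^2\Gamma^2=C\Gamma^{64}d$. Since $0\in F(T)$, (8) gives $\pi^\circ(0)\ge(C\Gamma)^{-d}$.

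By (8) again, $\int\beta\pi^\circ\ge\Gamma^{-d}/3$, so $|\tau|\le e^{-R^2/7}$. The function $\log(1+\tau\beta)$ and its first two derivatives are therefore uniformly $o(1)$. Parts (i) and (ii) follow.

*Step 3: the Poincaré inequality.* We use a Lyapunov argument, in the spirit of Bakry, Barthe, Cattiaux, and Guillin (2008). Let $f$ be bounded and Lipschitz, and take the Lipschitz vector field
$$Y=-\big(\nabla_xW/(4d),\ W_t/2\big).$$
Expand $\int|\nabla f+fY|^2\pi^\circ\ge0$ and integrate by parts, which the Gaussian tails permit. This gives
$$\int|\nabla f|^2\pi^\circ\ge\int f^2\,\Omega\,\pi^\circ,\qquad\Omega=\operatorname{div}Y-Y\cdot\nabla W-|Y|^2 .$$
By (11),
$$\Omega\ge\frac{|\nabla_xW|^2}{8d}+\frac{W_t^2}4-\frac{W_{tt}}2-\frac12\ge-\frac32 .$$

We claim that $\Omega\ge1/2$ almost everywhere on $\{\delta>R\}$. The sets $U-U_0=\pm b$ are null because $\partial_tU_0\ne0$. Four cases remain.

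1. If $U-U_0<-b$, then $|\nabla_xW|=|\nabla U|\ge R/2$ by (7).
2. If $U-U_0>b$, then $|x|\ge\delta>2R$, so $|\nabla_xW|=\Gamma^{-21}|x|\ge2\Gamma\sqrt d$.
3. If $|U-U_0|<b$ and $|t|\ge2R$, then $|W_t|\ge R$, since $|\partial_tU_0|\le R$.
4. If $|U-U_0|<b$ and $|t|<2R$, then $|\partial_tU_0|\ge R/5$, so $W_{tt}\le2-4=-2$.

Each case gives the claim. Hence

$$\int f^2\pi^\circ\le2\int|\nabla f|^2\pi^\circ+4\int_{\delta\le R}f^2\pi^\circ. \tag{12}$$

Suppose now that $T$ is connected. Apply the Poincaré inequality for a product measure to $f((F(w),0)+Z)$. Lemma 5, (1) and (2) give
$$\kappa(\nu)\le1+CS^2\Gamma^2H^4/k\le CH^{68}\log d,\qquad\kappa(\nu)/R^2\le C\Gamma^{20}H^4/k=o(1).$$
Let $\zeta=\min\{1,(2-\delta/R)_+\}$, and subtract a constant from $f$ so that $\int\zeta f\,\nu=0$. By (9) and (10),
$$\int_{\delta\le R}f^2\pi^\circ\le2\kappa(\nu)\int|\nabla(\zeta f)|^2\nu\le8\kappa(\nu)\Big(\int|\nabla f|^2\pi^\circ+R^{-2}\int f^2\pi^\circ\Big).$$
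Substitute this in (12) and absorb the last term. Since $\pi/\pi^\circ=1+o(1)$ uniformly, we obtain $\kappa(\pi)\le C(1+\kappa(\nu))$. This is (iii). □

**Proof of Lemma 8:** We pass in three steps to an experiment that does not involve $a$. The events of Lemmas 5 and 6 have probability $1-o(1)$, so conditioning on them can be imposed or removed at a cost of $o(1)$.

*Step 1: removing the correction.* Replace draws from $\pi$ by draws from $\nu$. By Lemma 7 this costs at most $2Qe^{-R^2/6}=o(1)$.

Next answer queries with $\pi^\circ$ in place of $\pi$. The resulting run is independent of $w'$. A query at $(x,t)$ can detect the change only if $|x-F(w')|\le2R+1$. By (3), such $w'$ lie in a single ball of radius $\rho$, whose measure is at most $d^k/N\le H^{-k}$. This step costs at most $QH^{-k}=o(1)$.

*Step 2: answering from local information.* Let $j_0=0$, and let $j_1,j_2,\dots$ be independent and uniform in $Z_N$. *Sheet $i$* is a copy of $R^k$, mapped into $T$ by $u\mapsto(j_i,u)$. Its integer point $(i,z)$ carries the vector $\xi_{j_i+a\cdot z}$. A simulator keeps a list of integer points called *anchors*, initially $(0,0)$, and works as follows.

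- For the $i$th draw it adds the anchor $(i,0)$ and picks $u$ uniformly in $[0,1)^k$. It returns $(F,0)$, evaluated at the point $u$ of sheet $i$, plus standard normal noise. This is an exact draw from $\nu$.
- For a query at $(x,t)$ it examines, in a fixed order, all integer points within sup-distance $3d$ of an anchor. If one of them satisfies $|F-x|\le2r$, it adds the first such point as an anchor. It then computes $U$ near $x$ by integrating $du/N$ over the ball of radius $\rho$ about that point. If there is none, it takes $U=\infty$. It answers from the formula for $\pi^\circ$.

The simulator uses $a$ and the $j_i$ only through the vectors it reads. All of these lie within sup-distance $4d$ of an anchor.

Say that a *jump to* the grid point $w\in T$ occurs if some query has $|F(w)-x|\le2r$ while no anchor is within sup-distance $3d$ of $w$ in $T$.

If (2) and (3) hold and no jump occurs, every answer is correct. Indeed, suppose some $v\in T$ has $|F(v)-x|\le r+1$. The nearest grid point has $|F-x|\le r+1+S\Gamma d^{-1/2}\le2r$, so the search succeeds. By (3), the ball about the new anchor contains every such $v$. If there is no such $v$, the simulator correctly obtains $U=\infty$ near $x$.

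To bound the probability of a jump to $w$, fix $a$ satisfying Lemma 5 and all randomness other than the $\xi_j$. Consider a modified simulator with two changes. It skips all integer points whose images are within sup-distance $3d$ of $w$. It also halts if the initial anchor or the anchor of a draw lies that close to $w$.

The modified simulator reads no vector within sup-distance $2d$ of $w$. Its queries are therefore independent of $G(w)$, jointly with $G(0,0)$ if it does not halt at once. The two simulators give the same answers until an anchor first comes within sup-distance $3d$ of $w$. After that, no jump to $w$ is possible. So a jump to $w$ implies that one of the at most $Q$ queries of the modified run satisfies $|F(w)-x|\le2r$.

By (4), this has probability at most $Q(4\Gamma^{-8})^d$. Summing over the $N$ grid points and using (1), the probability of any jump is $o(1)$.

*Step 3: removing the lattice.* This step is the collision argument for generic groups (Shoup 1997). In the *ideal experiment*, run the same simulator with an independent $\mathcal N(0,I_d/d)$ vector at every $(i,z)$. This experiment is independent of $a$ and the $j_i$, and is the same for both constructions.

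Reveal the vectors as they are read. The real and ideal runs can then be coupled to agree until two distinct points that have been read satisfy
$$j_i+a\cdot z\equiv j_{i'}+a\cdot z'\pmod N .$$
Condition on the ideal run. It has at most $Q+1$ anchors, and each pair of anchors gives at most $(17d)^k$ differences $z-z'$. If $i\ne i'$, each difference produces a collision with probability $1/N$. If $i=i'$, then $0<\|z-z'\|_\infty\le6dQ+8d<p$, and (6) applies. The coupling therefore fails with probability at most
$$(Q+1)^2(17d)^k/p\le4H^{k/5}(17/H)^k=o(1).$$
Both output laws are thus within $o(1)$ of the ideal one. □

**Proof of Theorem 3:** After dilation by 100, Lemma 7(i) gives SM$(A)$, since $A=\Gamma^{70}$ and $\Gamma$ is large. Lemma 7(iii) and Lemma 1 give (a), since $B=H^{70}$. A query to the dilated target can be answered by one query to the original, so Lemma 8 gives (c).

For (b), let $T_1,\dots,T_K$ be the components of $T$, with $(0,0)\in T_1$. Let $D_i$ be the dilate of $\{(x,t):\operatorname{dist}(x,F(T_i))\le R\}$. By (3), these sets are more than $R$ apart. The set $D_1$ contains the ball of radius $R$ about the origin. Lemma 7(ii) gives
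$$\sum_i|\pi(D_i)-1/K|\le e^{-R^2/7}.$$
The sampler can be outside $D_1$ at time $n$ only if $|X_0|>R$, or some proposed step is longer than $R$, or some state lies outside $\bigcup_iD_i$. Lemma 1 and invariance give $\mu_m\le A^{2d+2}\pi$ for all $m$. For $n\le A^{d+1}$, therefore,
$$1-\mu_n(D_1)\le2(n+1)A^{2d+2}e^{-R^2/7}\le e^{-R^2/8},$$
because $R^2=\Gamma^{44}d$ while $\log A=70\log\Gamma$. Now use $I_n\ge2\{\mu_n(D_1)-\pi(D_1)\}$. □

**Proof of Corollary 4:** For the upper bound in (i), apply Theorem 2 with $\epsilon=1/30$ and accept when $\hat I_n<0.2$. Markov's inequality gives validity. For the lower bound, apply Theorem 3 with $B=d$ and $K=2$. A valid diagnostic accepts with probability at least $2/3$ under $\Pi_0$ and at most $1/3$ under $\Pi_1$, so it needs more than $Q=A^{cd}$ operations.

For (ii), take $A=B=A_0$ and $K=\lfloor Q\rfloor$. Then $I_n=o(1)$ under $\Pi_0$ and $I_n=2-o(1)$ under $\Pi_1$. By (c), the two mean absolute errors add up to at least $1.98-o(1)$. □
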